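# Looking ahead of the critical window: short proofs of the separation among diffusion language models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion language models can produce many tokens per forward pass, and Chen and Wang recently showed that the number of passes they need depends on the corruption process. On a random code of unknown rate, uniform and Gaussian diffusion sample with $\widetilde O(\sqrt d)$ approximate score queries, while masked diffusion can need $\widetilde\Omega(d)$. In this work, we give short proofs of their results, with no loss in any parameter:

- We prove both $\widetilde O(\sqrt d)$ bounds by one elementary argument. The key observation is that an oracle accurate at one noise level is also accurate on samples from nearby noise levels. The critical window can therefore be detected from above, where the noisy data is indistinguishable from a known product measure.
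- We also reprove their two bounds in terms of dual total correlation by one argument, which bounds the sampler's error by that of a Riemann sum for this quantity.

## 1 Introduction

A diffusion language model generates a sequence of length $d$ by reversing a corruption process. The usual choices erase tokens (*masked* diffusion), resample them (*uniform* diffusion), or add noise to their embeddings (*Gaussian* diffusion). Chen and Wang [CW26] proved that these choices differ polynomially in the number of forward passes they require.

Almost all of the work in their separation lies in its two upper bounds. These are proved separately, through twenty-six lemmas and propositions. The proofs include lower bounds on the density of a noisy random code inside its phase transition and, in the Gaussian case, a discretization analysis of the reverse SDE. We thus ask:

> *Can one locate the phase transition without analyzing the noisy code inside it?*

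**Framework: score oracle queries.** We use the model of [CW26]. A query consists of a noise level and a noisy sequence, and the answer is an estimate of the score. The estimate is only guaranteed to be accurate on average over the noisy data. Section 2 gives the definitions.

### 1.1 Result 1: Separating the three paradigms

Our main contribution is a short proof of the following theorem of [CW26].

**Theorem 1.1** (Informal, see Theorems 4.1 and 5.1). *Let $q$ be uniform on $e^{\kappa d}$ random points of $\{\pm1\}^d$, with $\kappa$ unknown. With high probability, $\widetilde O(\sqrt d/\epsilon^2)$ queries to any $1/\mathrm{poly}(d/\epsilon)$-accurate uniform or Gaussian diffusion oracle suffice to sample from $q$ to total variation error $\epsilon$. There are $1/\mathrm{poly}(d)$-accurate masked diffusion oracles for which $\widetilde\Omega(d)$ queries are necessary.*

As in [CW26], the sampler finds the *critical window* of noise levels at which the codeword becomes decodable, and crosses it in small steps. The difficulty is in the search. The algorithm can only generate samples from a product measure, and from the window downward this measure differs from the noisy data on which the oracle is accurate. Chen and Wang bridge this gap with their density lower bounds.

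We instead *look ahead*: we draw a point at one noise level and query it at a slightly lower one. By Cauchy–Schwarz, moving the noise level by $O(\sqrt{\log d/d})$ preserves sufficiently small inverse-polynomial failure probabilities, whatever the data distribution. So the sample can come from above the window while the query is made below it.

The rest of the proof also shortens. Our test asks only whether the estimated denoiser differs from that of the product measure, and it needs one query per noise level. We cross the window using the chain rule over coordinates and a telescoping sum. The argument uses no stochastic calculus and treats both processes together.

### 1.2 Result 2: Dual total correlation as a Riemann sum

The other main results of [CW26] hold for arbitrary distributions.

**Theorem 1.2** (Informal, see Theorem 6.1). *For any $q$ on $[S]^d$, $\widetilde O(1+\mathsf{DTC}(q)/\epsilon)$ queries to an accurate uniform or Gaussian diffusion oracle suffice to sample to KL error $\epsilon$.*

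Earlier proofs bound the dependence discarded at each step by differences of information quantities, and handle score error separately. We compare the sampler with a genie who, when denoising one token, knows all the other clean tokens. The genie's advantage over the true score integrates to $\mathsf{DTC}(q)$. One stability lemma for a single token then controls discretization error and score error at once.

### 1.3 Related work

**Random codes and query complexity.** Xun and Price [XP26] introduced the hard instance and proved an $\widetilde\Omega(\sqrt d)$ lower bound for Gaussian diffusion. Our lower bounds streamline the arguments of [XP26, CW26]. The window itself comes from classical soft covering [HV93] and threshold decoding [Sha57].

From [CW26] we take the plan of locating and crossing the window, and the observation that below it a hyperplane separates the product denoiser from the code. They also use Lemma 4.3 for the Gaussian product measure; our shortcut is to apply it to the data distribution and the oracle's failure set. Telescoping the mean squared error is familiar from [BBDD24, RP25].

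Recent works [CCC+26, WZ26] give $\widetilde O(\sqrt d)$-query Gaussian diffusion samplers for general distributions, and [WZ26] also exploits the comparability of nearby noise levels. These results are far more general than the Gaussian half of Theorem 1.1, but they rely on high-order predictors and parametrix correctors and lose more logarithmic factors.

**Adaptivity to dual total correlation.** Such bounds were proved for masked diffusion in [CCL25, LZ25], for uniform diffusion in [CW26, DHW26, Wai26], and for Gaussian diffusion in [CW26]. We use the product sampler of [CW26, DHW26], with the projection step of [CW26]. Lemma 6.2 follows from the I-MMSE relation [GSV05] and its discrete analogue [JSJN25]. The Gaussian case of Lemma 6.3 is a conditional form of a Fisher information inequality in [CW26], and the uniform case borrows their use of Taylor's formula.

**Organization.** Sections 3–5 prove the separation. Section 6, which is independent of them, proves Theorem 1.2. Appendix A proves the $\widetilde\Omega(\sqrt d)$ lower bound for uniform diffusion.

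## 2 Preliminaries

Let $Y\sim q$ be the clean sequence, $X_t$ its corruption at time $t$, and $q_t=\mathrm{law}(X_t)$. Norms are Euclidean.

**Uniform diffusion.** Each token is resampled uniformly from $[S]$ at rate $1$. The score is $s_t(x)[i,a]=q_t(x^{i\leftarrow a})/q_t(x)$. A positive estimate $\widehat s_t$ has error
$$\epsilon_{\sf unif}(t)=\mathbb E\sum_{i,a}\psi\big(s_t(X_t)[i,a],\widehat s_t(X_t)[i,a]\big),\qquad \psi(u,v)=v-u+u\log(u/v).$$

**Gaussian diffusion.** Tokens are embedded as $\pm1$ in Sections 3–4 and as basis vectors of $\mathbb R^S$ in Section 6. Then $X_t$ is the Ornstein–Uhlenbeck process, so $X_t\sim N(e^{-t}Y,\sigma_t^2I)$ given $Y$, with $\sigma_t^2=1-e^{-2t}$. By time inversion, there is a Brownian motion $B$, independent of $Y$, with
$$re^tX_t=rY+B_r,\qquad r=1/(e^{2t}-1).\tag{1}$$
The score error is $\epsilon_{\sf gauss}(t)^2=\sigma_t^4\,\mathbb E_{q_t}\|\widehat s_t-\nabla\log q_t\|^2$. By Tweedie's formula, a score query is equivalent to an estimate of the *denoiser* $m_t(x)=\mathbb E[Y\mid X_t=x]$ with mean squared error $e^{2t}\epsilon_{\sf gauss}(t)^2$.

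**Masked diffusion.** A query is a partial assignment $(J,x_J)$. The answer estimates $\mathrm{law}(Y_i\mid Y_J=x_J)$ for every $i\notin J$. The error at level $n$ is the expected KL divergence from the true marginal to its estimate, for uniform $J$ of size $n$, uniform $i\notin J$, and $x_J=Y_J$. Answers at assignments of probability zero are unconstrained.

## 3 The random empirical measure

Fix $0<\kappa_-<\kappa_+<\log 2$, and let $M=\lceil e^{\kappa d}\rceil$ for some $\kappa\in[\kappa_-,\kappa_+]$. The target $q$ is uniform on a uniformly random $M$-element set $\mathcal C\subseteq\{\pm1\}^d$. The algorithm knows $\kappa_\pm$, but neither $\kappa$ nor $\mathcal C$. Constants $c,C>0$ depend only on $\kappa_\pm$ and may change between occurrences, and $d$ is large.

**A common form for the two processes.** In the Gaussian case, we divide $X_t$ by $\sigma_t$. In both cases we then have $X_t^i=Y_i\xi_t^i$, where the $\xi_t^i$ are i.i.d. copies of a variable $\xi_t$, independent of $Y$:

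- For uniform diffusion, $\xi_t\in\{\pm1\}$ has mean $e^{-t}$. We set $\theta_t=\operatorname{atanh}(e^{-t})$.
- For Gaussian diffusion, $\xi_t\sim N(\theta_t,1)$ with $\theta_t=e^{-t}/\sigma_t$.

Let $U$ be uniform on the cube, and let $\nu_t$ be the law of $X_t$ when $Y=U$. The density of $\mathrm{law}(X_t\mid Y=y)$ with respect to $\nu_t$ is $e^{\imath_t(y,x)}$, where
$$\imath_t(y,x)=\theta_t\langle x,y\rangle-\sum_i\log\cosh(\theta_tx_i).$$
This is affine in $y$, and we use it for all $y\in\mathbb R^d$. The denoiser for $U$ is $m_t^0(x)=(\tanh\theta_tx_i)_i$. With $L_t=dq_t/d\nu_t$, Bayes' rule gives
$$\mathbb E_U\big[(1,U)\,e^{\imath_t(U,x)}\big]=\big(1,m_t^0(x)\big),\qquad \frac1M\sum_{y\in\mathcal C}(1,y)\,e^{\imath_t(y,x)}=L_t(x)\,\big(1,m_t(x)\big).\tag{2}$$
In particular, by Markov's inequality and a union bound, every fixed $x$ satisfies
$$\Pr_{\mathcal C}\Big[\max_{y\in\mathcal C}\imath_t(y,x)>\log M+\gamma\Big]\le e^{-\gamma}.\tag{3}$$

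**The critical time.** Let $\varphi(z)=z\tanh z-\log\cosh z$. This function is even, takes values in $[0,\log2]$, and has derivative $z\operatorname{sech}^2z$. We have $\imath_t(m_t^0(x),x)=\sum_i\varphi(\theta_tx_i)$, so the mutual information per coordinate under the uniform prior is
$$\mathsf I(t)=\tfrac1d\,\mathbb E\,\imath_t(U,X_t)=\mathbb E\,\varphi(\theta_t\xi_t).$$
It decreases from $\log 2$ to $0$ with a continuous, strictly negative derivative. Indeed, $\mathsf I(t)=\varphi(\theta_t)$ for uniform diffusion, and $d\mathsf I/d\theta_t=\theta_t\,\mathbb E\operatorname{sech}^2(\theta_t\xi_t)$ for Gaussian diffusion [GSV05].

Define $t^\star$ by $d\,\mathsf I(t^\star)=\log M$. It lies in a known interval $[t_{\min},t_{\max}]\subset(0,\infty)$, and we set $I_0=[t_{\min}/2,\,t_{\max}+1]$. On $I_0$, each of $\theta_t$, $-\theta_t'$ and $-\mathsf I'(t)$ lies in $[c,C]$.

## 4 $\widetilde O(\sqrt d)$ upper bound for uniform and Gaussian diffusion

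**Theorem 4.1.** *There are constants $B,c_0,d_0>0$, depending only on $\kappa_\pm$, such that the following holds for both uniform and Gaussian diffusion. Let $d\ge d_0$, $\epsilon,\delta\in(0,1/4)$, and $\Lambda=\log\frac d{\epsilon\delta}\le c_0d$. Suppose the score error is at most $e^{-B\Lambda}$ at every $t\in I_0$. Then the algorithm below makes $O(\sqrt{d\Lambda}/\epsilon^2)$ queries, and with probability at least $1-\delta$ over $\mathcal C$ its output law satisfies $\mathsf{TV}(\widehat q,q)\le\epsilon$.*

Fix an arbitrary admissible oracle for each $\mathcal C$. One query yields an estimate $\widehat m_t(x)\in[-1,1]^d$ with
$$\mathbb E_{q_t}\|\widehat m_t-m_t\|^2\le\eta\triangleq Ce^{-B\Lambda},\qquad t\in I_0.\tag{4}$$
For Gaussian diffusion, clip the Tweedie estimate to the cube. For uniform diffusion,
$$s_t(x)[i,-x_i]=\mathbb E\big[e^{-2\theta_tx_iY_i}\mid X_t=x\big]=\cosh2\theta_t-x_im_t(x)_i\sinh2\theta_t.$$
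Clip the estimated score to $[e^{-2\theta_t},e^{2\theta_t}]$ and solve for $\widehat m_t$. Clipping cannot increase $\psi$, and $\psi(u,v)\ge c(u-v)^2$ on this interval, which gives (4).

Let $w=\sqrt{\Lambda/d}$. We will choose constants $A_1<A_2<A_3$ and $B$ in this order. We then take $c_0$ small enough that $w\le1/2$ and all times used lie in $I_0$.

> **Algorithm.**
> 1. *Search.* Go through the multiples $u$ of $w$ in $[t_{\min},t_{\max}+1]$ in decreasing order. At each one, draw $x\sim\nu_u$ and query it at time $t=u-A_2w$. Stop at the first $u=\widehat u$ for which $\|\widehat m_t(x)-m_t^0(x)\|>1$. If there is none, output any point.
> 2. *Cross.* Start from a fresh sample of $\nu_{\widehat u}$. Take equal reverse steps (Section 4.3), of length a small constant times $\epsilon^2/d$, down to $t=\widehat u-2A_3w$.
> 3. *Round.* Output the signs of $\widehat m_t$ at the last iterate.

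Section 4.1 quantifies the window, Section 4.2 analyzes the search, and Section 4.3 completes the proof.

### 4.1 The two sides of the window

**Proposition 4.2** (Critical window). *For $t\in I_0$, let $\Delta(t)=15d\,e^{-cd(t-t^\star)^2}$, with $c$ sufficiently small. Then*
$$\mathbb E_{\mathcal C}\big[\mathsf{TV}(q_t,\nu_t)+\mathbb E_{\nu_t}\|m_t-m_t^0\|\big]\le\Delta(t)\qquad\text{if }t\ge t^\star,$$
$$\mathbb E_{\mathcal C}\,\mathbb E\|Y-m_t(X_t)\|^2\le\Delta(t)\qquad\text{if }t\le t^\star.$$

*Proof.* Let $\gamma=\frac12|d\,\mathsf I(t)-\log M|\ge cd|t-t^\star|$. Whatever $Y$ is, $\imath_t(Y,X_t)$ is the sum of the i.i.d. terms $\theta_t\xi^i_t-\log\cosh(\theta_t\xi_t^i)$, each $2\theta_t$-Lipschitz in $\xi_t^i$. By Hoeffding's inequality or Gaussian concentration, it deviates from its mean $d\,\mathsf I(t)$ by $\gamma$ or more with probability $p\le2e^{-c\gamma^2/d}$. As $I_0$ is bounded,
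$$\zeta\triangleq p+e^{-\gamma/2}\le\Delta(t)/(5d).\tag{5}$$

*Above the window.* Compare one coordinate of the two averages in (2), splitting the summand according to whether $\imath_t(y,x)\le\log M-\gamma$. The part where this holds has second moment at most $Me^{-\gamma}$ under $U$. Its average over $\mathcal C$, a sample without replacement, therefore has standard deviation at most $e^{-\gamma/2}$. The other part contributes at most $p$ to each average, in expected absolute value over $\mathcal C$ and $x\sim\nu_t$.

So $|L_t-1|$ and each $|L_tm_{t,i}-m^0_{t,i}|$ have expectation at most $2\zeta$. The first claim follows, since $|m_{t,i}-m^0_{t,i}|\le|L_t-1|+|L_tm_{t,i}-m_{t,i}^0|$.

*Below the window.* Decode $X_t$ to the codeword with the largest $\imath_t$. The true codeword exceeds $\log M+\gamma$ except with probability $p$. Given $(Y,X_t)$, any other point lies in $\mathcal C$ with probability at most $M2^{-d}$. As in (3), some other codeword exceeds this threshold with probability at most $e^{-\gamma}$. The decoder thus has mean squared error at most $4d\zeta$, and the conditional mean does at least as well. ∎

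### 4.2 Locating the window by looking ahead

**Lemma 4.3** (Nearby noise levels). *For every distribution $q$ on the cube, all $u,t\in I_0$, and every event $F$,*
$$q_u(F)\le e^{Cd(u-t)^2}\sqrt{q_t(F)}.$$

*Proof.* The density of $\xi_u$ with respect to $\xi_t$ has second moment $1+\frac{(e^{-u}-e^{-t})^2}{1-e^{-2t}}$ in the uniform case and $e^{(\theta_u-\theta_t)^2}$ in the Gaussian case. So the density of $(Y,X_u)$ with respect to $(Y,X_t)$ has second moment at most $e^{Cd(u-t)^2}$. Apply Cauchy–Schwarz. ∎

Since $dw^2=\Lambda\ge\log d$, we can fix $A_1$ so that $\Delta(t)\le e^{-3\Lambda}$ whenever $|t-t^\star|\ge A_1w$.

**Proposition 4.4.** *For suitable $A_2,A_3,B$, the search returns $\widehat u\in[t^\star+A_1w,\,t^\star+A_3w]$ except with probability $5e^{-2\Lambda}$ over $\mathcal C$ and its samples.*

*Proof.* Draw the samples for all grid points in advance.

*The search stops in time.* Take a grid point $u\in[t^\star+A_1w,\,t^\star+(A_1+1)w]$, with sample $x\sim\nu_u$ and query time $t=u-A_2w$. On $[\theta_u,\theta_t]$, the function $\theta\mapsto\mathbb E\varphi(\theta\xi_u)$ has derivative $\theta\,\mathbb E[\xi_u^2\operatorname{sech}^2(\theta\xi_u)]\ge c$, by compactness of $I_0$. Hence, for large enough $A_2$,
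$$\mathbb E\sum_i\varphi(\theta_tx_i)\ge d\,\mathsf I(u)+cA_2dw\ge\log M+3dw.$$
Each of the following fails with probability at most $e^{-2\Lambda}$:

1. $\imath_t(m_t^0(x),x)\ge\log M+2dw$, by Hoeffding's inequality.
2. $\imath_t(y,x)\le\log M+dw$ for all $y\in\mathcal C$, by (3).
3. $\theta_t\|x\|\le C\sqrt d$, trivially or by Gaussian concentration.
4. $\|\widehat m_t(x)-m_t(x)\|\le1/2$.

For the last item, the failure set has $q_t$-measure at most $4\eta$ by (4). Lemma 4.3 transfers this bound to $q_u$, and Proposition 4.2 transfers it to $\nu_u$. The failure probability is at most $2e^{CA_2^2\Lambda}\sqrt\eta+\Delta(u)$, which is at most $e^{-2\Lambda}$ for large $B$.

Suppose all four hold. Since $m_t(x)$ is a convex combination of codewords and $\imath_t$ is affine, item 2 also applies to $y=m_t(x)$. Subtracting it from item 1 gives
$$dw\le\theta_t\langle x,\,m_t^0(x)-m_t(x)\rangle\le C\sqrt d\,\|m_t^0(x)-m_t(x)\|.$$
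So the two denoisers are at distance at least $\sqrt\Lambda/C>2$. By item 4, the stopping condition holds at $u$.

*The search does not stop early.* Let $u>t^\star+A_3w$ and $t=u-A_2w$, and let $F=\{\|\widehat m_t-m_t^0\|>1\}$. On $F$, either $\|m_t-m_t^0\|$ or $\|\widehat m_t-m_t\|$ exceeds $1/2$. So $\mathbb E_{\mathcal C}\,\nu_t(F)\le2\Delta(t)+4\eta$ by Proposition 4.2 and (4). Lemma 4.3 for the uniform prior and Jensen's inequality give
$$\mathbb E_{\mathcal C}\,\nu_u(F)\le e^{CA_2^2\Lambda}\Big(30d\,e^{-c(A_3-A_2)^2\Lambda}+4\eta\Big)^{1/2}\le e^{-3\Lambda}$$
for large enough $A_3\ge A_1+1$ and $B$. Take a union bound over the at most $d\le e^\Lambda$ grid points. ∎

### 4.3 Crossing the window

Consider a step from time $u$ to $t=u-h$, with $h$ small and both times in $I_0$. Fix the current value $x$ of a coordinate, and let $P_y=\mathrm{law}(X_t^i\mid X_u^i=x,\,Y_i=y)$.

- For uniform diffusion, $P_y$ flips $x$ with probability $\frac{(1-e^{-h})(1-e^{-t}xy)}{2(1+e^{-u}xy)}\in[ch,Ch]$.
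- For Gaussian diffusion, (1) shows that $\theta_tX_t^i\sim N(\theta_ux+\lambda y,\lambda)$ under $P_y$, where $\lambda=\theta_t^2-\theta_u^2\le Ch$.

In both cases $\chi^2(P_y\|P_{-y})\le Ch$; in the second it equals $e^{4\lambda}-1$. Put $R_\mu=\frac{1+\mu}2P_++\frac{1-\mu}2P_-$ for $\mu\in[-1,1]$. By convexity of $z\mapsto1/z$,
$$\mathsf{KL}(R_\mu\|R_{\mu'})\le\chi^2(R_\mu\|R_{\mu'})=\frac{(\mu-\mu')^2}4\int\frac{(P_+-P_-)^2}{R_{\mu'}}\le Ch(\mu-\mu')^2.\tag{6}$$
A *reverse step* makes one query and draws the coordinates independently from $R_{\widehat m_u(X_u)_i}$.

**Lemma 4.5.** *Start from the true marginal and take reverse steps of length $h$ within $I_0$, ending at time $t$ with law $\widehat q_t$. Then $\mathsf{KL}(q_t\|\widehat q_t)\le C(hd+\eta)$.*

*Proof.* In a step from $u$ to $t$ of the true process, reveal the coordinates of $X_t$ in order. Given $X_u$ and the earlier coordinates, $X_t^i$ has law $R_{\mu_i}$, where
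$$\mu_i=\mathbb E[Y_i\mid X_u,X_t^{<i}]=\mathbb E[m_t(X_t)_i\mid X_u,X_t^{<i}].$$
By the chain rule, (6), and Jensen's inequality, the step contributes at most
$$Ch\,\mathbb E\|m_t(X_t)-\widehat m_u(X_u)\|^2\le Ch\big(\mathbb E\|m_t(X_t)\|^2-\mathbb E\|m_u(X_u)\|^2+\eta\big)$$
to the KL divergence between the path laws. Here we used $m_u(X_u)=\mathbb E[m_t(X_t)\mid X_u]$. The differences telescope to at most $d$, and there are at most $C/h$ steps. ∎

*Proof of Theorem 4.1.* Fix $\mathcal C$, and suppose the search returns a grid point $u$ in the interval of Proposition 4.4. The final time is then $t=u-2A_3w\le t^\star-A_1w$. On a true sample $X_t$, rounding fails to return $Y$ with probability at most $\mathbb E\|Y-\widehat m_t(X_t)\|^2\le\mathbb E\|Y-m_t(X_t)\|^2+\eta$. By Lemma 4.5 and Pinsker's inequality, the output is within
$$\Big[\mathsf{TV}(q_u,\nu_u)+\mathbb E\|Y-m_t(X_t)\|^2\Big]+\eta+C\sqrt{hd+\eta}$$
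of $q$ in total variation. The terms outside the bracket total at most $\epsilon/2$ when $h\le c\epsilon^2/d$ and $B$ is large.

Thus $\mathsf{TV}(\widehat q,q)\le\epsilon/2+E(\mathcal C)$, where $E(\mathcal C)$ is the conditional probability that the search fails plus the sum of the brackets over all such $u$. By Propositions 4.2 and 4.4, $\mathbb E_{\mathcal C}E(\mathcal C)\le7e^{-2\Lambda}\le\epsilon\delta/2$. Markov's inequality gives the error guarantee.

The search makes $O(1/w)$ queries, the crossing makes $O(dw/\epsilon^2)=O(\sqrt{d\Lambda}/\epsilon^2)$, and rounding makes one. ∎

## 5 $\widetilde\Omega(d)$ lower bound for masked diffusion

Now let $M=2^k$, with $k$ uniform on $\mathcal K=\{k\in\mathbb Z:\kappa_-\le(k/d)\log2\le\kappa_+\}$. Fix $\rho\in(0,1/4)$, and let $d$ be large in terms of $\rho$ and $\kappa_\pm$. We say that an adaptive randomized algorithm *fails* if $\mathsf{TV}(\widehat q,q)\ge1-\rho$ with probability at least $1-\rho$ over $(k,\mathcal C)$.

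**Theorem 5.1.** *For every $\eta\in(0,1/10)$, there are masked diffusion oracles $\mathcal O_{\mathcal C}$, each with error at most $\eta$ at every level, against which every algorithm making at most $c\rho^2d/\log(1/\eta)$ queries fails.*

This contains the bound of [CW26], whose denominator is of order $\log\frac{d}{\eta\rho^2}$. We use the standard coupling argument.

**Lemma 5.2** (Coupling). *Suppose that, for some fixed oracle $\mathcal O_0$, each fixed query gets different answers from $\mathcal O_{\mathcal C}$ and $\mathcal O_0$ with probability at most $p$ over $(k,\mathcal C)$. Then every algorithm making $Q\le\rho^2/(2p)$ queries fails.*

*Proof.* Run the algorithm against both oracles with the same randomness. Against $\mathcal O_0$, its queries and output are independent of $(k,\mathcal C)$. So the two runs differ with probability at most $Qp$, and $\mathbb E\,\widehat q(\mathcal C)\le Qp+e^{\kappa_+d}2^{-d}\le\rho^2$. Now apply Markov's inequality and $\mathsf{TV}(\widehat q,q)\ge1-\widehat q(\mathcal C)$. ∎

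*Proof of Theorem 5.1.* Let $\mathcal O_0$ always return uniform marginals. Let $\mathcal O_{\mathcal C}$ agree with $\mathcal O_0$ at every level where $\mathcal O_0$ has error at most $\eta$, and at every assignment matching no codeword. Elsewhere let it answer exactly. This oracle has the required accuracy.

The error of $\mathcal O_0$ at level $n$ is an average of terms $\log2-H(Y_i\mid Y_J)$ with $|J|=n$. Let $J'=J\cup\{i\}$, and let $Y'$ be an independent sample from $q$. By the chain rule and $\mathsf{KL}\le\chi^2$,
$$\log2-H(Y_i\mid Y_J)\le\mathsf{KL}\big(\mathrm{law}(Y_{J'})\,\|\,\mathrm{Unif}\big)\le2^{n+1}\Pr[Y_{J'}=Y'_{J'}]-1.$$
The right side has mean at most $2^{n+1-k}$ over $\mathcal C$. Indeed, $Y=Y'$ with probability $2^{-k}$, and two distinct random points agree on $J'$ with probability at most $2^{-n-1}$.

A fixed query at level $n$ matches some codeword with probability at most $2^{k-n}$. It therefore distinguishes the oracles with probability at most
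$$\frac1{|\mathcal K|}\sum_{k\in\mathbb Z}\min\Big\{1,\ \frac{2^{n+1-k}}\eta,\ 2^{k-n}\Big\}\le\frac{\log_2(1/\eta)+5}{|\mathcal K|}.$$
Since $|\mathcal K|\ge cd$, Lemma 5.2 finishes the proof. ∎

## 6 Uniform and Gaussian diffusion scale with dual total correlation

In this section $q$ is any distribution on $[S]^d$, and $\mathsf{DTC}(q)=H(Y)-\sum_iH(Y_i\mid Y_{-i})$.

**Theorem 6.1.** *Let $\overline{\mathsf{DTC}}\ge\mathsf{DTC}(q)$ be known, and let $0<\epsilon<1$. Suppose that $\epsilon_{\sf unif}(t)/S\le\eta$ for all $t$, or that $\epsilon_{\sf gauss}(t)^2\le\eta$ for all $t$. Then there is a sampler making $O\big((1+\overline{\mathsf{DTC}}/\epsilon)\log\frac{edS}\epsilon\big)$ queries whose output law satisfies*
$$\mathsf{KL}(q\|\widehat q)\le\epsilon+O\big(\eta\log(dS/\epsilon)\big).$$

Section 6.1 writes $\mathsf{DTC}(q)$ as an integral, Section 6.2 proves the stability lemma, and Section 6.3 combines them.

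### 6.1 Dual total correlation as an integral

We index the reverse process $Z_\tau$ by a clock $\tau\in\mathbb R$ that increases as noise is removed. A single token with prior $\alpha$ evolves according to a *drift* $v^\alpha=v^\alpha_\tau(z)$. We compare drifts by a Bregman divergence $D=D_\tau$.

- *Uniform diffusion.* Let $Z_\tau=X_t$ with $t=\log(1+e^{-\tau})$. The token has law $f^\alpha/W$, where $f^\alpha(a)=1+Se^\tau\alpha(a)$ and $W=S(1+e^\tau)$. It jumps from $z$ to $a$ at rate $v_a^\alpha/W$, where $v^\alpha_a=f^\alpha(a)/f^\alpha(z)$. Set $D(v,v')=\frac1W\sum_a\psi(v_a,v_a')$.
- *Gaussian diffusion.* Let $Z_\tau=rY+B_r$ as in (1), with $r=\log(1+e^\tau)$. The token satisfies $dZ=v^\alpha dr+d\widetilde B_r$ for a Brownian motion $\widetilde B$, where $v_a^\alpha\propto\alpha(a)e^{z_a}$ is the posterior. Set $D(v,v')=\frac{\dot r}2\|v-v'\|^2$, where $\dot r=dr/d\tau=1-e^{-r}$.

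We use two standard facts.

**Girsanov's formula** (see [Léo12]). Consider two processes on a bounded interval whose tokens have bounded predictable drifts $v_i$ and $v_i'$, also bounded away from zero in the jump case. The KL divergence between their path laws equals that between their initial laws plus $\int\mathbb E\sum_iD(v_i,v_i')\,d\tau$. The expectation is under the first process.

**The Pythagorean identity** (see [BGW05]). If $\bar v=\mathbb E[v\mid\mathcal G]$ and $v'$ is $\mathcal G$-measurable, then $\mathbb ED(v,v')=\mathbb ED(v,\bar v)+\mathbb ED(\bar v,v')$.

We also need bounds at the two ends of the clock. Let $\pi_\tau$ be the uniform law or $N(0,rI)$, respectively. By convexity or by the Gaussian KL formula,
$$I(Y;Z_\tau)+\mathsf{KL}(\mathrm{law}(Z_\tau)\|\pi_\tau)=\mathbb E\,\mathsf{KL}(\mathrm{law}(Z_\tau\mid Y)\|\pi_\tau)\le de^\tau\log S.\tag{7}$$
Let $\mathrm{round}(z)$ be $z$ itself or the index of its largest entry, respectively. For $\tau\ge0$, directly or by a Gaussian tail bound,
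$$\Pr[\mathrm{round}(Z_\tau^i)\ne Y_i]\le Se^{-\tau/4}.\tag{8}$$

Let $v_i^Y$, $\bar v_i$ and $v_i$ be the drifts at $Z_\tau^i$ for the priors $\delta_{Y_i}$, $\mathrm{law}(Y_i\mid Y_{-i})$ and $\mathrm{law}(Y_i\mid Z_\tau^{-i})$. The second is the genie's drift. The third is the true drift of $Z$, namely the $i$-th block of the score or denoiser. With $\mathcal F_\tau$ the history of $Z$, Bayes' rule gives
$$\bar v_i=\mathbb E[v_i^Y\mid\mathcal F_\tau,Y_{-i}],\qquad v_i=\mathbb E[\bar v_i\mid\mathcal F_\tau].$$
The genie's advantage is $G(\tau)=\mathbb E\sum_iD(\bar v_i,v_i)\ge0$.

**Lemma 6.2.** *We have $\int_{\mathbb R}G=\mathsf{DTC}(q)$ and $\int_{-\infty}^\tau G\le I(Y;Z_\tau)$.*

*Proof.* Apply Girsanov's formula to the law of $Z$ with and without conditioning on $Y$. Letting the starting time tend to $-\infty$ and using (7), we get
$$I(Y;Z_\tau)=\int_{-\infty}^\tau\mathbb E\sum_iD(v_i^Y,v_i).$$
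By (8), this tends to $H(Y)$ as $\tau\to\infty$. The same identity for token $i$, conditionally on $Y_{-i}$, gives $H(Y_i\mid Y_{-i})=\int_{\mathbb R}\mathbb ED(v_i^Y,\bar v_i)$. Both claims follow, since $\mathbb ED(v_i^Y,v_i)=\mathbb ED(v_i^Y,\bar v_i)+\mathbb ED(\bar v_i,v_i)$. ∎

### 6.2 Stability for a single token

**Lemma 6.3.** *Let $Z$ be a single token with prior $\alpha$, let $\beta$ be any prior, and let $\ell_\tau(z)=D_\tau(v_\tau^\alpha(z),v_\tau^\beta(z))$. Then $e^{-10\tau}\ell_\tau(Z_\tau)$ is a supermartingale.*

*Proof.* *Gaussian diffusion.* Let $\Gamma(v)=\mathrm{diag}(v)-vv^\top\succeq0$. Itô's formula gives $dv^\beta=\Gamma(v^\beta)(dZ-v^\beta dr)$, and likewise for $\alpha$. So $b=v^\alpha-v^\beta$ satisfies
$$db=\big(\Gamma(v^\alpha)-\Gamma(v^\beta)\big)\,d\widetilde B_r-\Gamma(v^\beta)\,b\,dr.$$
The $dr$ coefficient of $d\|b\|^2$ is therefore at most $\|\Gamma(v^\alpha)-\Gamma(v^\beta)\|_F^2$, which is at most $9\|b\|^2$ by the triangle inequality. The claim follows since $\dot r\le1$ and $\ddot r\le\dot r$.

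*Uniform diffusion.* Write $f=f^\alpha$ and $g=f^\beta$, both of total mass $W$. Expanding $\psi$ gives
$$\ell(z)=\frac{K+J(z)}{f(z)},\qquad K=\frac1W\sum_a\psi(f(a),g(a)),\qquad J=\psi(1,f/g).$$
With $g_\lambda=(1-\lambda)g+\lambda f$, Taylor's formula gives, entrywise,
$$\psi(f,g)=\int_0^1(1-\lambda)\frac{(f-g)^2}{g_\lambda}\,d\lambda,\qquad J=\int_0^1(1-\lambda)\frac{(f-g)^2}{g_\lambda^2}\,d\lambda.$$
Now $f-g$ is proportional to $e^\tau$, while $g_\lambda$, $f$ and $W$ are nondecreasing in $\tau$. Hence $\partial_\tau\ell\le2\ell$. Also $J\le\psi(f,g)$, because $g_\lambda\ge1$. So jumps from $z$ increase $\ell$ at expected rate at most
$$\sum_a\frac{f(a)}{Wf(z)}\,\ell(a)=\frac{SK+\sum_aJ(a)}{Wf(z)}\le\frac{2K}{f(z)}\le2\ell(z).$$
The total growth rate is at most $4\ell$. ∎

### 6.3 Sampler and Riemann sum

The sampler starts from $\pi_{-T}$ and takes steps of length $h$ up to time $T$. At the start of each step it makes one query, and projects the $i$-th block of the answer onto the set $\{v^\beta_\tau(z):\beta\text{ a prior}\}$, where $z=Z_\tau^i$.

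For Gaussian diffusion this set is the simplex, and the projection is Euclidean. For uniform diffusion it is the polytope $\{v:v_z=1,\ W\min_av_a\ge\sum_av_a\}$, and we minimize $D(\cdot,\widehat s[i,\cdot])$ over it. The projection determines a prior $\beta_i$.

Each token then runs independently for time $h$ with drift $v^{\beta_i}$. This needs no further query: draw a clean symbol from the posterior under $\beta_i$, and then draw the next state given that symbol and the current state. At time $T$, the sampler rounds each token and resamples it uniformly with probability $p=Se^{-T/4}$.

*Proof of Theorem 6.1.* Along the true process, consider any $\mathcal F_\sigma$-measurable priors $\beta_i$, and put $\mathrm{err}(\tau)=\mathbb E\sum_iD(v_i,v^{\beta_i})$ for $\tau\ge\sigma$. By the Pythagorean identity, $G+\mathrm{err}=\mathbb E\sum_iD(\bar v_i,v^{\beta_i})$. Given $\mathcal F_\sigma$ and $Y_{-i}$, token $i$ evolves as a single token with prior $\mathrm{law}(Y_i\mid Y_{-i})$. Lemma 6.3 therefore gives
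$$G(\tau)+\mathrm{err}(\tau)\le e^{10(\tau-\sigma)}\big(G(\sigma)+\mathrm{err}(\sigma)\big).\tag{9}$$
Taking $\beta_i=\mathrm{law}(Y_i\mid Z_\sigma^{-i})$ makes $\mathrm{err}(\sigma)=0$, which shows that $e^{-10\tau}G(\tau)$ is nonincreasing.

Now take the priors chosen by the sampler at a grid time $\sigma$. A Bregman projection onto a convex set containing $v_i$ cannot increase $D(v_i,\cdot)$. Hence $\mathrm{err}(\sigma)\le\eta$, using $W\ge S$ in the uniform case and $\frac12\dot re^{2t}=\frac12(1-e^{-r})(1+1/r)\le1$ in the Gaussian case. For $\tau\in[\sigma,\sigma+h)$ we also have $G(\sigma)\le e^{10h}G(\tau-h)$. So (9) becomes
$$\mathrm{err}(\tau)\le e^{20h}G(\tau-h)-G(\tau)+e^{10h}\eta.$$
Integrate over $[-T,T]$. By Girsanov's formula, Lemma 6.2 and (7), the KL divergence from the true path law to the sampler's is at most
$$(e^{20h}-1)\,\mathsf{DTC}(q)+de^{-T}\log S+2Te^{10h}\eta.$$
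The output step adds at most its cross-entropy with $Y$. By (8), this is at most $d\big(2p+p\log(S/p)\big)$ when $p\le1/2$.

Take $T$ to be a large absolute constant times $\log(edS/\epsilon)$, so that the two endpoint terms total at most $\epsilon/2$. Take the fewest steps for which $h\le\epsilon/(80\max\{\overline{\mathsf{DTC}},\epsilon\})$. The first term is then at most $\epsilon/2$, and the number of queries $2T/h$ is as claimed. ∎

## 7 Outlook

Lemma 4.3 gives a short explanation for the separation. Under uniform or Gaussian noise, every data distribution changes little over times much shorter than $d^{-1/2}$, so a coarse search cannot miss its transition. A masked query reveals its exact level, and different levels have disjoint supports. Accuracy at one level thus says nothing about the next.

We kept the $1/\epsilon^2$ dependence of [CW26], which comes only from crossing the window. It would be interesting to make it polylogarithmic by an equally short argument.

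## A $\widetilde\Omega(\sqrt d)$ lower bound for uniform diffusion

We use the prior and the notion of failure from Section 5.

**Theorem A.1.** *Let $\eta\in(0,1/10)$ and $\Lambda=\log(d/\eta)\le c_0d$, for a small constant $c_0$. There are uniform diffusion oracles with error at most $\eta$ at every $t>0$ against which every algorithm making at most $c\rho^2\sqrt{d/\Lambda}$ queries fails.*

*Proof.* Let $w=\sqrt{\Lambda/d}$ and $t_\pm=t^\star\pm Aw$, with the constant $A$ chosen so that $\Delta(t_\pm)\le e^{-12\Lambda}$. Take $\gamma$ and $p$ from the proof of Proposition 4.2 at time $t_-$, and put
$$\mathcal N=\Big\{x:\max_{y\in\mathcal C}\imath_{t_-}(y,x)>\log M+\gamma\Big\}.$$
Let $\mathcal O_0$ return the all-ones score. The oracle $\mathcal O_{\mathcal C}$ agrees with $\mathcal O_0$ when $t\le t_-$ and $x\notin\mathcal N$, and also when $t>t_-$ and $\mathcal O_0$ has error at most $\eta$ at time $t$. Otherwise it is exact.

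*Accuracy.* Only $t\le t_-$ needs checking. Let $\beta_t=(1-e^{-t})/2$ be the flip probability. The value $\imath_{t_-}(Y,X_t)$ is a decreasing affine function of the number of flips. So it is at most $\log M+\gamma$ exactly when there are at least $R$ flips, for some $R>d\beta_{t_-}\ge4$. Hence, by monotonicity in $t$ and (5),
$$q_t(\mathcal N^c)\le\Pr[\mathrm{Bin}(d,\beta_t)\ge R]\le\min\{p,(d\beta_t)^4\}\le d^2\beta_t^2e^{-6\Lambda}.$$
Each score entry $s$ satisfies $\psi(s,1)\le(s-1)^2\le\beta_t^{-2}$. The error is therefore at most $d^3e^{-6\Lambda}\le\eta$.

*Indistinguishability.* Fix a query $(t,x)$. If $t\le t_-$, the answers differ with probability at most $e^{-\gamma}\le w$, by (3) and (5).

If $t\ge t_+$, the scores are bounded, so $\psi(s,1)\le C|s-1|$. For each coordinate $i$,
$$\mathbb E_{q_t}|s-1|=\sum_z|q_t(z^{i\leftarrow-z_i})-q_t(z)|\le4\,\mathsf{TV}(q_t,\mathrm{Unif})\le4\,\mathsf{TV}(q_{t_+},\mathrm{Unif}).$$
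By Markov's inequality, the answers differ with probability at most $Cd\,\Delta(t_+)/\eta\le w$.

Finally, the values of $k$ with $t_-<t<t_+$ lie in an interval of length $O(dw)$, which has probability $O(w)$. So each query distinguishes the oracles with probability $O(w)$, and Lemma 5.2 applies. ∎

The same proof applies when $k$ is uniform on an arithmetic progression of step $O(dw)$ spanning $\mathcal K$, which is the prior used in [CW26].
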